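# Conditionally tight bounds for testing additive integrality gaps with the all-one objective

Claude

*Autonomous unpublished manuscript*

**Abstract** Eisenbrand, Hähnle, Pálvölgyi and Shmonin gave a polynomial algorithm that decides, for fixed $d$ and $\gamma$, whether an integer program with $d$ equality constraints and the all-one objective has additive integrality gap at most $\gamma$ for every right-hand side. We study the degree of this polynomial. With $n$ variables, the test can be carried out in time $n^{\gamma+\lceil d/2\rceil}$, up to a factor polynomial in $\log n$ and the bit length of the entries. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every $d\ge1$ and every $\gamma\ge1$. Covering constraints are much harder: under the Exponential Time Hypothesis, their optimal exponent grows as $\Theta(d^2)$ for every fixed $\gamma\ge1$.

**Mathematics Subject Classification** 90C10 · 52B20 · 68Q17 · 68Q25

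## 1 Introduction

Partitioning problems ask for the smallest number of columns of a matrix that add up to a given vector. They take the form

$$\min\{\mathbf 1^{\mathrm T}x : Ax=b,\ x\ge 0\text{ integral}\},\tag{1}$$

where $A\in\mathbb Z^{d\times n}$ has rank $d$. Let $\mathrm{IP}(b)$ be the value of (1), which is $\infty$ if (1) is infeasible, and let $\mathrm{LP}(b)$ be the value of its linear relaxation. For an integer $\gamma\ge0$, we say that $A$ has *gap at most $\gamma$* if

$$\mathrm{IP}(b)\le\lceil \mathrm{LP}(b)\rceil+\gamma\tag{2}$$

for all integral $b$ with a feasible relaxation.

The case $\gamma=0$ is the integer rounding property of Baum and Trotter [2]. For fixed $d$, it is recognized in polynomial time by the Hilbert basis test of Cook, Lovász and Schrijver [8], whatever the objective. Eisenbrand, Hähnle, Pálvölgyi and Shmonin [9] considered positive $\gamma$. They proved that the problem with a general objective is NP-hard already for $d=\gamma=1$, and that it is polynomial for the all-one objective when $d$ and $\gamma$ are fixed. Their algorithm searches an arrangement of $n^{O(d+\gamma)}$ hyperplanes in dimension $d+1$, which gives the exponent $O(d(d+\gamma))$. We ask how far this exponent can be lowered.

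The same question can be put for the covering programs

$$\min\{\mathbf 1^{\mathrm T}x : Ax\ge b,\ x\ge 0\text{ integral}\},\tag{3}$$

where $A$ is a non-negative integral matrix without zero rows. We say that $A$ has *covering gap at most $\gamma$* if (2) holds for the values of (3) and its relaxation. Slack variables have cost zero, so introducing them does not bring (3) into the form (1).

### 1.1 Contribution of this paper

Throughout, $d$ and $\gamma$ are fixed. The notation $O^*$ hides factors polynomial in $\log(n\Delta)$, where $\Delta\ge2$ bounds the absolute values of the entries of $A$. The lower bounds assume the Exponential Time Hypothesis (ETH) or its strong form (SETH). We prove the following.

(a) Whether $A$ has gap at most $\gamma$ can be decided deterministically in time $O^*(n^{\gamma+\lceil d/2\rceil})$.

(b) Under SETH, the exponent in (a) cannot be lowered for any $d\ge1$ and $\gamma\ge1$, even for non-negative matrices with polynomially bounded entries.

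(c) The covering gap can be tested with exponent $O(d^2)$. Under ETH, exponent $\Omega((d-\gamma)^2)$ is necessary whenever $\gamma\ge1$ and $d-\gamma$ exceeds an absolute constant.

Under SETH, (a) and (b) give the exact exponent of the problem solved in [9] for all positive $\gamma$. By (c), an exponent quadratic in $d$ is unavoidable for inequalities under ETH, already for $\gamma=1$. For $\gamma=0$ the covering exponent is only $O(d)$, see Remark 2. We do not determine the optimal exponent for $\gamma=0$, nor the constant in (c).

The proofs go as follows. For (a), an inequality from Ehrhart theory shows that a small gap forces the convex hull of the columns and the origin to have volume $O(n^{\gamma+\lceil d/2\rceil})$. All relevant right-hand sides can then be listed. For (b) and (c), we encode truth assignments by right-hand sides, so that a violated clause yields a short integral solution. The difficulty is that (2) also concerns all the right-hand sides that encode nothing. Each of these must have a short solution too, and the columns that provide it must be useless for a satisfying assignment. In (b) this has to be achieved without a single additional row.

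### 1.2 Related work

We know of no earlier improvement of the all-one algorithm of [9], and of no earlier lower bound on its exponent. Hoşten and Sturmfels [14] and Eisenbrand and Shmonin [10] compute the largest gap over the integer feasible right-hand sides when the number of variables is fixed. Aliev, Henk and Oertel [1] bound that quantity for knapsack problems. The conditional lower bounds of [11, 16] for programs with few constraints concern a single right-hand side. Gokaj and Künnemann [12] study the fine-grained complexity of quantified statements about sumsets, with quantifiers ranging over explicitly given sets.

Our reductions use three known devices. Splitting the variables of a formula into blocks and listing the assignments of each block is the method of Williams [20]. Describing violated constraints by boxes that restrict only a few coordinates appears in Chan's hardness proof for Klee's measure problem [5]. Forcing numbers to agree through their sum and their sum of squares is the convexity argument of Behrend [3].

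### 1.3 Definitions and notation

We write $[a,b]$ for the set of integers from $a$ to $b$, and $e_j$ for unit vectors. For a finite set $S\subseteq\mathbb Z^d$, let $S_k$ be the set of sums of $k$ elements of $S$, with repetitions allowed and $S_0=\{0\}$. The normalized volume $\mathrm{Vol}(P)$ of a polytope $P\subseteq\mathbb R^d$ is $d!$ times its volume.

ETH states that there is a $\kappa>0$ such that 3-SAT with $N$ variables cannot be solved in time $O(2^{\kappa N})$. SETH states that for every $\varepsilon>0$ there is a clause width for which CNF-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$; see [15]. Our formulas have bounded width, and hence $m=N^{O(1)}$ clauses, which we identify with the numbers $1,\dots,m$. A partial assignment *misses* a clause if it makes none of its literals true.

For a block diagonal matrix, both IP and LP are sums over the blocks. In particular, appending an identity block changes neither the gap nor the covering gap.

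## 2 Gaps and volumes

Let $S$ consist of the origin and the columns of $A$. Put $P=\operatorname{conv}(S)$ and $r=\lceil d/2\rceil$. For an integer $k\ge0$, we have $\mathrm{LP}(b)\le k$ exactly when $b\in kP$, and $\mathrm{IP}(b)\le k$ exactly when $b\in S_k$. Thus $A$ has gap at most $\gamma$ if and only if

$$kP\cap\mathbb Z^d\subseteq S_{k+\gamma}\quad\text{for all integers }k\ge0.\tag{4}$$

**Lemma 1** *One has $|kP\cap\mathbb Z^d|\le\binom{k+d}{d}\mathrm{Vol}(P)$ for all integers $k\ge0$. If $A$ has gap at most $\gamma$, then $\mathrm{Vol}(P)\le2(n+1)^{\gamma+r}$.*

*Proof* By the theorems of Ehrhart and Stanley [18], there are non-negative integers $\delta_0,\dots,\delta_d$ with sum $\mathrm{Vol}(P)$ such that

$$|kP\cap\mathbb Z^d|=\sum_{j=0}^d\delta_j\binom{k+d-j}{d}.$$

This gives the first claim, and also $\delta_0+\dots+\delta_r\le|rP\cap\mathbb Z^d|$. Hibi [13] proved that

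$$\delta_{d-i}+\dots+\delta_d\le\delta_0+\dots+\delta_{i+1}\qquad(0\le i\le\lfloor d/2\rfloor-1)$$

for every $d$-dimensional lattice polytope; see also [19, inequality (2)]. The largest $i$ yields $\sum_{j>r}\delta_j\le\sum_{j\le r}\delta_j$, and this is trivial for $d=1$. By (4),

$$\mathrm{Vol}(P)\le2|rP\cap\mathbb Z^d|\le2|S_{r+\gamma}|\le2(n+1)^{r+\gamma}.\qquad\square$$

We use the following result of Bringmann, Fischer and Nakos [4, Theorem 1]: for non-empty $F,G\subseteq[0,L]$, the sumset $F+G$ can be computed deterministically in time $|F+G|(\log L)^{O(1)}$.

**Theorem 1** *For fixed $d\ge1$ and $\gamma\ge0$, one can decide in time $O^*(n^{\gamma+\lceil d/2\rceil})$ whether $A$ has gap at most $\gamma$.*

*Proof* We first cover $P$ by $O(n^r)$ simplices with vertices in $S$ and disjoint interiors. To this end, compute the Delaunay triangulation of a symbolically perturbed copy of $S$, and discard the simplices that are flat without the perturbation. This is a convex hull computation in dimension $d+1$ and takes $O(n\log n+n^r)$ arithmetic operations [6]. Adding determinants gives $\mathrm{Vol}(P)$. We reject if it exceeds the bound of Lemma 1.

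Otherwise, each of $S_1,\dots,S_{d+\gamma}$ has $O(n^{\gamma+r})$ elements, since $S_k\subseteq kP\cap\mathbb Z^d$. Translate $S$ by $\Delta\mathbf 1$ and read vectors as numbers in base $2(d+\gamma)\Delta+1$. Then [4] computes all these sets in time $O^*(n^{\gamma+r})$.

For each simplex, with vertices $v_0,\dots,v_d$, list the integral vectors

$$\binom kb=\sum_{i=0}^d\lambda_i\binom1{v_i},\qquad 0\le\lambda_i<1.$$

There is one in each coset of the lattice spanned by the vectors $\binom1{v_i}$, so the Hermite normal form produces them in time $O^*(1)$ each. The lists have total length $\mathrm{Vol}(P)$, and always $k\le d$. We accept if $b\in S_{k+\gamma}$ for every listed vector.

This condition is necessary by (4). It is also sufficient, because every integral $\binom kb$ with $b\in kP$ is a listed vector plus a non-negative integral combination of vectors $\binom1v$ with $v\in S$. $\square$

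## 3 Hardness of lowering the exponent

**Theorem 2** *Assume SETH, and fix $d\ge1$, $\gamma\ge1$ and $\varepsilon>0$. No algorithm decides in time $O^*(n^{\gamma+\lceil d/2\rceil-\varepsilon})$ whether $A\in\mathbb Z^{d\times n}$ has gap at most $\gamma$. This remains true for non-negative matrices with entries $O(n^{\gamma+1})$.*

Since we may append a $1\times1$ identity block, it suffices to treat odd $d=2s+1$. Put $g=\gamma+s$, so that $\gamma+\lceil d/2\rceil=g+1$.

Let $\varphi$ be a formula with $N$ variables and $m$ clauses. After adding dummy variables, split the variables into blocks $0,\dots,g$ of size $\lceil N/(g+1)\rceil$. Set

$$Y=2^{\lceil N/(g+1)\rceil},\quad X=4Y,\quad B=2m+3,\quad Q=BX,\quad M=XQ^\gamma.$$

We may assume that $N$ is so large that $Y\ge\max\{B,\gamma+1\}$. For an integer $x\ge0$, let $\langle i,x\rangle$ be the assignment to block $i$ given by the binary digits of $x\bmod Y$.

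For $i\in[1,g]$, let $T_i\subseteq[0,Q-1]$ consist of the numbers $Bx+C$ with $x\in[0,X-1]$ and $C\in[0,B-1]$ such that

$$x<3Y,\quad\text{or}\quad C\in\{0,m+1\},\quad\text{or}\quad C\text{ is a clause missed by }\langle i,x\rangle.$$

Call a number *critical* if it equals $Bx+B-1$ for some $x\in[3Y,X-1]$.

**Lemma 2** *Let $i\in[1,g]$ and $v\in[0,Q-1]$.*

1. *There is a $u\in[0,B-1]$ with $v-u\in T_i$. If $v$ is not critical, one can choose $u\le m$.*
2. *If $v=Bx+B-1$ is critical and $u\in[0,B-1]$, then $v-u\in T_i$ if and only if $B-1-u$ is $0$, $m+1$, or a clause missed by $\langle i,x\rangle$. In that case $u\ge m+1$.*

*Proof* The choice $u=v\bmod B$ always gives $v-u\in T_i$. Suppose that $v$ is not critical. If $v<3YB$, take $u=0$. Otherwise $v\bmod B\le2m+1$, and subtracting at most $m$ makes this residue $0$ or $m+1$. The second part follows from the definition of $T_i$ and from $B-1=2m+2$. $\square$

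A pair $(x,u)\in[0,X-1]\times[0,B-1]^g$ is *admissible* if $u_i\le m$ for some $i$, or if $u=(B-1-C)\mathbf 1$ for a clause $C$ missed by $\langle0,x\rangle$.

Write the points of $\mathbb R^d$ as $(y,z,w)$ with $y,z\in\mathbb R^s$ and $w\in\mathbb R$. Define the linear map

$$\Phi(x,v)=\Big(0,\ (v_{\gamma+1},\dots,v_g),\ x+X\sum_{i=1}^{\gamma}Q^{i-1}v_i\Big).$$

The set $S$ consists of the following vectors.

- *Type $0$:* $\Phi(x,u)$ for all admissible $(x,u)$.
- *Type $i\in[1,\gamma]$:* $(0,0,XQ^{i-1}t)$ for $t\in T_i$.
- *Type $\gamma+j$, $j\in[1,s]$:* $(e_j,te_j,0)$ for $t\in T_{\gamma+j}$.
- *Auxiliary:* $(0,0,M)$, the vectors $(e_j,Qe_j,0)$ for $j\in[1,s]$, and the vectors $(0,u,0)$ for $u\in[0,B]^s$.

Note that $S$ contains $0$ and all $(e_j,0,0)$. The non-zero elements of $S$ are the columns of $A$, and they span $\mathbb R^d$.

**Lemma 3** *If $\varphi$ is unsatisfiable, then $A$ has gap at most $\gamma$.*

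*Proof* For an integer $k\ge0$, consider the system

$$y\ge0,\qquad 0\le w\le k_0M,\qquad 0\le z_j\le Qy_j+B\Big(k_0-\frac wM\Big)\quad(j\in[1,s]),\tag{5}$$

where $k_0=k-\mathbf 1^{\mathrm T}y$. Every element of $S$ satisfies (5) with $k=1$. Only type $0$ needs an argument. There $w<BXQ^{\gamma-1}=M/X\le M/B$, and so $z_j\le B-1\le B(1-w/M)$. Hence all points of $kP$ satisfy (5).

We show by induction on $k$ that every integral solution $b=(y,z,w)$ of (5) lies in $S_{k+\gamma}$. For $k=0$ the only solution is $0$. In each of the following cases, subtracting the given element of $S$ leaves a solution for $k-1$, and we are done.

- If $w\ge M$, subtract $(0,0,M)$.
- If $w\le(k_0-1)M$, subtract $(0,u,0)$ with $u_j=\min\{z_j,B\}$.
- If $y_j\ge1$ and $z_j\ge Q$, subtract $(e_j,Qe_j,0)$.
- If $y_j\ge2$ and $z_j<Q$, subtract $(e_j,0,0)$.

We may therefore assume that $(k_0-1)M<w<M$, that $y\in\{0,1\}^s$, and that $z_j<Q$ whenever $y_j=1$. In particular, $k_0\in\{0,1\}$.

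Suppose that $k_0=0$. Then $w=0$, and $z_j=0$ whenever $y_j=0$. Apply Lemma 2(1) to the remaining $z_j$. This writes $b$ as a sum of $k$ vectors of types greater than $\gamma$ and one auxiliary vector $(0,u,0)$. Since $\gamma\ge1$, we get $b\in S_{k+\gamma}$.

Suppose that $k_0=1$. Then $w>0$, so $z_j<B$ whenever $y_j=0$. We can write $b=(y,0,0)+\Phi(x,v)$ with $x\in[0,X-1]$ and $v\in[0,Q-1]^g$. Call $i\in[1,g]$ *present* if $i\le\gamma$ or $y_{i-\gamma}=1$, and *absent* otherwise. There are $k+\gamma-1$ present indices. It suffices to find an admissible pair $(x,u)$ with

$$v_i-u_i\in T_i\ \text{ for present }i,\qquad u_i=v_i\ \text{ for absent }i.\tag{6}$$

Indeed, $b$ is then the sum of $\Phi(x,u)$ and one vector of each present type.

By Lemma 2(1), some $u\in[0,B-1]^g$ satisfies (6). If $v_i$ is not critical for some present $i$, we can take $u_i\le m$, and $(x,u)$ is admissible. So assume that $v_i$ is critical for all present $i$. Then $v_\gamma\ge3Q/4$, and therefore $w\ge3M/4$. If some $i$ is absent, (5) gives $u_i=v_i\le B/4<m+1$, and again $(x,u)$ is admissible.

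In the remaining case all indices are present, and all $v_i=Bx_i+B-1$ are critical. As $\varphi$ is unsatisfiable, some clause $C$ is missed by each of $\langle0,x\rangle,\langle1,x_1\rangle,\dots,\langle g,x_g\rangle$. Take $u=(B-1-C)\mathbf 1$. Then $(x,u)$ is admissible, and (6) holds by Lemma 2(2). $\square$

**Lemma 4** *If $\varphi$ is satisfiable, then $A$ does not have gap at most $\gamma$.*

*Proof* Choose $x_0,\dots,x_g\in[3Y,4Y-1]$ such that the assignments $\langle i,x_i\rangle$ together satisfy $\varphi$. Let $v_i=Bx_i+B-1$ for $i\in[1,g]$, and let

$$b=(\mathbf 1,z,w)=(\mathbf 1,0,0)+\Phi(x_0,v).$$

This vector is the sum of the points $(0,0,w)$ and $(e_j,z_je_j,0)$, $j\in[1,s]$, all of which lie in $P$. So $b\in(s+1)P$.

Suppose that $b$ is a sum of $s+1+\gamma$ elements of $S$. Label each summand with its type or as auxiliary, choosing arbitrarily if several labels apply. For each $j$, exactly one summand has $y=e_j$. It has type $\gamma+j$, because $z_j<Q$. The other $\gamma+1$ summands have $y=0$, and their last coordinates add up to $w$.

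We claim that each of the types $0,\dots,\gamma$ occurs among these $\gamma+1$ summands. Type $0$ occurs because $X$ does not divide $w$. For $i\in[1,\gamma]$, consider last coordinates modulo $XQ^i$. The residue of $w$ is at least

$$v_iXQ^{i-1}\ge3Y\cdot BXQ^{i-1}.$$

Auxiliary vectors and vectors of type greater than $i$ have residue $0$. Vectors of types $0,\dots,i-1$ have residue less than $BXQ^{i-1}$. Since $\gamma+1\le3Y$, type $i$ must occur. This proves the claim.

Each of the types $0,\dots,g$ therefore occurs exactly once. So $\Phi(x,u+t)=\Phi(x_0,v)$ for an admissible pair $(x,u)$ and numbers $t_i\in T_i$. The $z$-coordinates give $u_i+t_i=v_i$ for $i>\gamma$. The last coordinate gives $x=x_0$ and then, successively for $i=1,\dots,\gamma$, the congruence $u_i+t_i\equiv v_i\pmod Q$. Each congruence is an equality, because $v_i<Q$ and $0\le u_i+t_i<Q+B\le Q+v_i$.

By Lemma 2(2), all $u_i$ exceed $m$. Admissibility now means that $u=(B-1-C)\mathbf 1$ for a clause $C$ missed by $\langle0,x_0\rangle$. By Lemma 2(2) again, $C$ is missed by all the other $\langle i,x_i\rangle$ as well. This contradicts the choice of the $x_i$. Hence $b\notin S_{s+1+\gamma}$, and (4) fails. $\square$

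*Proof of Theorem 2* By Lemmas 3 and 4, $A$ has gap at most $\gamma$ exactly when $\varphi$ is unsatisfiable. The number of columns is

$$n\le XB^g+gQ+1+s+(B+1)^s\le2^{N/(g+1)}N^{O(1)},$$

and $A$ can be written down within the last bound. Type $1$ alone gives $n\ge Q/2$, so the largest entry is $M=O(n^{\gamma+1})$. We may assume $\varepsilon\le1$. An algorithm as in the theorem would then decide satisfiability in time $2^{(1-\varepsilon/(g+1))N}N^{O(1)}$ for every fixed clause width, contrary to SETH. $\square$

*Remark 1* The construction shows unconditionally that the volume bound of Lemma 1 has the right order for all fixed $d,\gamma\ge1$. Take a contradiction with two clauses and add dummy variables. Then $n=O(Y)$ and the gap is at most $\gamma$, while $\mathrm{Vol}(P)\ge MQ^s\ge Y^{\gamma+\lceil d/2\rceil}$.

## 4 The case of covering programs

From now on, IP and LP refer to (3). Since $\mathrm{IP}(b)$ is an integer, condition (2) says that $\mathrm{IP}(b)-\mathrm{LP}(b)<\gamma+1$.

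**Theorem 3** *For fixed $d$ and $\gamma$, one can decide in time $O^*(n^{O(d^2)})$ whether $A$ has covering gap at most $\gamma$, with an absolute constant in the exponent. If ETH holds, there are absolute constants $c,t_0>0$ such that, for all fixed $\gamma\ge1$ and $d\ge\gamma+t_0$, no algorithm decides this in time $O^*(n^{c(d-\gamma)^2})$.*

We begin with the usual restriction of the right-hand sides; compare [9, Corollary 1].

**Lemma 5** *For every integral $b$ there is an integral $b'\ge0$ with $\mathrm{LP}(b')<d$ and $\mathrm{IP}(b')-\mathrm{LP}(b')\ge\mathrm{IP}(b)-\mathrm{LP}(b)$.*

*Proof* Let $x$ be an optimal fractional solution with at most $d$ non-zero components. Let $b'$ be the positive part of $b-A\lfloor x\rfloor$. Then $\mathrm{LP}(b')\le\mathrm{LP}(b)-\mathbf 1^{\mathrm T}\lfloor x\rfloor<d$ and $\mathrm{IP}(b')\ge\mathrm{IP}(b)-\mathbf 1^{\mathrm T}\lfloor x\rfloor$. $\square$

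The lower bound is built on a cycle of length $\ell=2h+1$, where $h\ge1$. Its vertices and edges are both indexed by $[0,2h]$, and edge $i$ joins the vertices $i$ and $i+1$ modulo $\ell$. The *odd edges* $1,3,\dots,2h-1$ form the unique perfect matching of the vertices $1,\dots,2h$. For $f\in\mathbb Z^\ell_{\ge0}$, let $\lambda(f)$ be the least total weight of a fractional cover of $f$ by the edges and the singleton $\{0\}$. The next fact is standard.

**Lemma 6** *Either $\lambda(f)$ is attained by an integral cover that uses only edges, or every optimal cover has weight $0$ on the singleton and a weight in $\frac12+\mathbb Z$ on each edge.*

*Proof* The singleton can be replaced by edge $0$. So some vertex $\omega$ of $\{\omega\ge0:\omega_{i-1}+\omega_i\ge f_i\text{ for all }i\}$ is optimal. Proper square submatrices of the incidence matrix of the cycle have determinant $0$ or $\pm1$. If $\omega$ is not integral, all $\ell$ covering constraints are therefore tight. These equations express each $2\omega_i$ as a signed sum of all the $f_j$. Hence $\mathbf 1^{\mathrm T}f$ is odd, all $\omega_i$ lie in $\frac12+\mathbb Z$, and $\lambda(f)=\mathbf 1^{\mathrm T}f/2$. Adding up the constraints shows that any cover of this weight avoids the singleton and makes all constraints tight. So it equals $\omega$. $\square$

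Let $\varphi$ be a 3-CNF formula with $N$ variables and $m$ clauses. After adding dummy variables, split the variables into blocks $(i,j)\in[0,2h]\times[1,h]$ of size $\lceil N/(\ell h)\rceil$. Put

$$Y=2^{\lceil N/(\ell h)\rceil},\qquad R=Y^h-1.$$

We identify truth assignments with vectors $p\in[0,R]^\ell$. The digit of $Y^{j-1}$ in the base-$Y$ expansion of $p_i$ is the assignment to block $(i,j)$. For a clause $C$, let $I(C)$ be the set of the at most three indices $i$ for which some block $(i,j)$ contains a variable of $C$. Define

$$\tau(C)=(C,\ m-C,\ m^2-C^2),\qquad D=h\cdot(m,m,m^2).$$

The *core matrix* has $d_0=3\ell+4=6h+7$ rows. These are $\ell$ *vertex rows*, a pair of rows called *register $i$* for each $i\in[0,2h]$, one *counter row*, and three *clause rows*. Its columns are as follows, with all unspecified entries equal to zero.

- *Edge columns.* There is one for each edge $i$ and each $a\in\{0,1,2\}$. It has ones at the two vertices of edge $i$, the pair $(aR,(2-a)R)$ in register $i$, and $2$ in the counter row. If $i=0$, it also has $2D$ in the clause rows.
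- *Digit columns.* There is one for each clause $C$, each $j\in[1,h]$ and each $\xi\in[0,Y-1]^{I(C)}$ such that every $\xi_i$, as an assignment to block $(i,j)$, misses $C$. It has ones at the vertices of edge $2j-1$, the pair $Y^{j-1}(\xi_i,Y-1-\xi_i)$ in each register $i\in I(C)$, and $\tau(C)$ in the clause rows.
- *Clause columns.* There is one for each clause $C$. It has a one at vertex $0$, the pair $(R,R)$ in each register $i\notin I(C)$, the entry $\ell$ in the counter row, and $D-h\tau(C)$ in the clause rows.
- *The repair column.* It has a one at vertex $0$ and the entry $U$ in all register and clause rows. Here $U$ is $d_0$ times the largest entry of the preceding columns.
- *The large column.* It has the entry $W=n_0^2(\ell+1)!\,U$ in all rows other than the vertex rows. Here $n_0$ is the number of columns of the core matrix.

All entries are non-negative. For an assignment $p$, let $b(p)$ have ones in the vertex rows, $(p_i,R-p_i)$ in register $i$, the entry $\ell$ in the counter row, and $D$ in the clause rows. The next three lemmas concern the core matrix.

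**Lemma 7** *For every assignment $p$ one has $\mathrm{LP}(b(p))\le h+\frac12$. Moreover, $\mathrm{IP}(b(p))\le h+1$ if and only if $p$ violates a clause.*

*Proof* For each edge $i$, give weight $p_i/(2R)$ to its edge column with $a=2$, and weight $(R-p_i)/(2R)$ to the one with $a=0$. This combination equals $b(p)$ and has weight $\ell/2$.

Suppose that $p$ violates $C$. Take the clause column of $C$. For each $j$, take the digit column of $C$ and $j$ whose $\xi$ consists of the corresponding digits of $p$. These $h+1$ columns cover $b(p)$.

Conversely, suppose that at most $h+1$ columns cover $b(p)$. They cover $2h+1$ vertices. So there are exactly $h+1$ of them, none is the large column, and at most one is a clause or repair column.

If none is a clause or repair column, the counter row forces all of them to be edge columns. Since $h+1<\ell$, some register then receives $(0,0)$, which is not enough. If one is the repair column, the counter row receives at most $2h<\ell$. Hence one of them is the clause column of some clause $C$, and the other $h$ lie on the odd edges, one on each.

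Edge columns of odd edges vanish in the clause rows. Thus the clauses $C_j$ of the digit columns that are used satisfy $\sum_j\tau(C_j)\ge h\tau(C)$. Adding the first two components shows that all $h$ columns are digit columns and that $\sum_jC_j=hC$. The third component gives $\sum_jC_j^2\le hC^2$. Hence $\sum_j(C_j-C)^2\le0$, so all $C_j$ equal $C$.

A register $i\in I(C)$ now receives $(p_i',R-p_i')$, where the digits of $p_i'$ are the values $\xi_i$ of the $h$ digit columns. This pair covers $(p_i,R-p_i)$ only if $p_i'=p_i$. All these digits miss $C$, so $p$ violates $C$. $\square$

It remains to control all other right-hand sides. We use a sensitivity theorem of Cook, Gerards, Schrijver and Tardos [7] in the following form; see [17, Theorem 10.5]. Let $G$ be an integral matrix with at most $n_0$ columns whose subdeterminants are at most $\beta$ in absolute value. If $G\bar x\le\bar q$ and the system $Gx\le q$ is feasible, then this system has a solution with $\|x-\bar x\|_\infty\le n_0\beta\|q-\bar q\|_\infty$.

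Let $A'$ be the core matrix without the large column.

**Lemma 8** *Let $b\ge0$ be integral, with vertex part $f$. Some optimal fractional solution for $b$ puts total weight exactly $\lambda(f)$ on the columns of $A'$.*

*Proof* Take any optimal solution. Let $\bar x$ be its part on $A'$, and let $\mu=\mathbf 1^{\mathrm T}\bar x\ge\lambda(f)$. Consider the system stating that $x\ge0$, that $x$ covers $f$ in the vertex rows, and that $\mathbf 1^{\mathrm T}x\le\mu$. Its subdeterminants are at most $(\ell+1)!$ in absolute value, and it remains feasible when $\mu$ is replaced by $\lambda(f)$. The new system therefore has a solution $x$ with

$$\|x-\bar x\|_\infty\le n_0(\ell+1)!\,(\mu-\lambda(f)).$$

The entries of $A'$ are at most $U$. Passing from $\bar x$ to $x$ thus loses at most $W(\mu-\lambda(f))$ in any row, and the vertex rows remain covered. Adding weight $\mu-\lambda(f)$ to the large column restores feasibility at the original cost. $\square$

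**Lemma 9** *If $\varphi$ is unsatisfiable, then $\mathrm{IP}(b)-\mathrm{LP}(b)<\frac32$ for every integral $b$.*

*Proof* By Lemma 5, we may assume that $b\ge0$ and $\mathrm{LP}(b)<d_0$. Take a solution as in Lemma 8, with weights $x$ on $A'$ and $\theta$ on the large column. With $\lambda=\lambda(f)$, we have $\mathrm{LP}(b)=\lambda+\theta$.

Suppose that the first alternative of Lemma 6 holds. Then $\lambda$ edge columns cover the vertex rows. All other entries of $b$ are at most $\lambda U+\theta W\le(\theta+\frac12)W$. Hence

$$\mathrm{IP}(b)\le\lambda+\lceil\theta+\tfrac12\rceil<\lambda+\theta+\tfrac32.$$

Now suppose that the second alternative holds. Then $x$ uses only edge and digit columns, and its total weight on edge $i$ is $k_i+\frac12$ for an integer $k_i\ge0$. We claim that $\lfloor A'x\rfloor$ can be covered by

$$\sum_ik_i+h+1=\lambda+\tfrac12$$

columns. Since $b$ is integral, these columns and $\lceil\theta\rceil$ copies of the large column then cover $b$. This gives $\mathrm{IP}(b)\le\lambda+\frac12+\lceil\theta\rceil<\lambda+\theta+\frac32$, as required.

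To prove the claim, first assume that $x$ uses a digit column. The counter entry of $A'x$ is then less than the integer $2\lambda$, so its floor is at most $2\lambda-1$. Take $k_i$ edge columns on each edge $i$, one more on each odd edge, and the repair column. These cover the vertex rows. The $\lambda-\frac12$ edge columns cover the counter row. The repair column covers all remaining rows, by the choice of $U$ and because $\lambda<d_0$.

Finally, assume that $x$ uses only edge columns. Register $i$ of $A'x$ is then $(\alpha_i,(2k_i+1)R-\alpha_i)$ for a real number $0\le\alpha_i\le(2k_i+1)R$. Write

$$\lfloor\alpha_i\rfloor=a_iR+p_i\qquad\text{with }a_i\in[0,2k_i]\text{ and }p_i\in[0,R].$$

On each edge $i$, take $k_i$ edge columns whose parameters $a$ add up to $a_i$. Subtracting them from $\lfloor A'x\rfloor$ leaves ones in the vertex rows, at most $(p_i,R-p_i)$ in register $i$, the entry $\ell$ in the counter row, and $D$ in the clause rows. The remainder is thus at most $b(p)$. The assignment $p$ violates a clause, so $h+1$ further columns suffice by Lemma 7. $\square$

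*Proof of Theorem 3* We start with the algorithm. Rounding up a basic solution shows that the covering gap is at most $d-1$, so we may assume $\gamma<d$. By Lemma 5, condition (2) fails if and only if there are $k\in[0,d]$ and an integral $b\ge0$ such that $\mathrm{LP}(b)\le k$ and no $v\in S_{k+\gamma}$ satisfies $v\ge b$. Here $S$ again consists of the columns and the origin.

Choose such a $b$ componentwise minimal. Then each $b_i$ is $0$ or equals $v_i+1$ for some $v\in S_{k+\gamma}$. Since $|S_{k+\gamma}|\le(n+1)^{2d}$, there are $n^{O(d^2)}$ candidates. Each is checked by one linear program and one pass through $S_{k+\gamma}$.

For the lower bound, let $\kappa$ be the constant in ETH. Put $c=\kappa/500$, and choose $t_0\ge13$ with $ct_0^2\ge1$. Given $d\ge\gamma+t_0$, let $h=\lfloor(d-\gamma-7)/6\rfloor\ge1$. Let $A$ be the block diagonal matrix formed by the core matrix, $\gamma$ copies of the $1\times1$ matrix $(2\gamma)$, and an identity block that brings the number of rows to $d$.

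For a block $(2\gamma)$, the maximum of $\mathrm{IP}-\mathrm{LP}$ is $1-1/(2\gamma)$. The maximum over all added blocks together is therefore $\gamma-\frac12$. Hence $A$ has covering gap at most $\gamma$ if and only if the core matrix satisfies $\mathrm{IP}(b)-\mathrm{LP}(b)<\frac32$ for all $b$. If $\varphi$ is unsatisfiable, this holds by Lemma 9. If $p$ satisfies $\varphi$, it fails, because Lemma 7 gives

$$\mathrm{IP}(b(p))-\mathrm{LP}(b(p))\ge(h+2)-(h+\tfrac12)=\tfrac32.$$

The number of columns is

$$n\le3\ell+mhY^3+m+2+d\le2^{3N/(\ell h)}N^{O(1)}.$$

The entries have $O(N)$ bits, and $A$ can be written down within the last bound. From $d-\gamma\le6h+12\le18h$ we get $\ell h\ge(d-\gamma)^2/162$. An algorithm with running time $O^*(n^{c(d-\gamma)^2})$ would thus solve 3-SAT in time $2^{486cN}N^{O(1)}=O(2^{\kappa N})$, contrary to ETH. $\square$

*Remark 2* The restriction $\gamma\ge1$ in Theorem 3 is necessary, as the argument behind [8] and [9, Corollary 1] shows. Let $a_1,\dots,a_n$ be the columns of $A$, and let $G$ have the columns $\binom10$, $\binom1{a_j}$ and $\binom0{-e_i}$. They generate a pointed cone, and by [9, Theorem 1] they form a Hilbert basis exactly when the covering gap is $0$.

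The cones of the dual feasible bases of $\max\{\mathbf 1^{\mathrm T}x:Gx=v,\ x\ge0\}$ cover this cone. So it suffices to check the integral points $v$ in the half-open parallelepipeds of these bases. For such a point the maximum is less than $d+1$, and hence any non-negative integral representation uses at most $d$ columns. There are $n^{O(d)}$ such sums. We reject if the absolute determinant of one of the bases exceeds their number, and otherwise compare the lists. This takes time $O^*(n^{O(d)})$. Under ETH, the covering exponent thus jumps from $O(d)$ at $\gamma=0$ to $\Theta(d^2)$ at $\gamma=1$.
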